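# On Boundary Minimax Estimators of a Normal Mean in a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a $p$-variate normal distribution with identity covariance matrix is to be estimated under squared error loss, and is known to lie in a convex body. When the body is a ball, the least favourable prior is known to lie on the boundary for all radii up to $\sqrt p$. It is shown that the largest radius for which this holds for *every* convex body inside the ball is of exact order $p^{1/4}$. Moreover, for all small enough $\varepsilon>0$, and whenever $\varepsilon^{-7}\sqrt p\le m^2\le\varepsilon^7p$, the property fails for a centrally symmetric convex body lying between the balls of radii $(1\pm3\varepsilon^2)m$. On this body, the estimator that is minimax for the boundary has maximum risk at least $1+\varepsilon^4/10$ times the minimax risk.

*AMS subject classifications.* 62C20, 62F10, 62F30, 52A20

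*Keywords and phrases:* Least favourable prior, convex body, restricted parameter space, high dimension, random energy model

## 1 Introduction

Let $X\sim N_p(\theta,I_p)$, where $\theta$ belongs to a convex body $K$ (a compact convex set with interior points), and let $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Write $\delta_{\partial K}$ for the estimator that is minimax when $\theta$ is restricted to the boundary $\partial K$. For the ball $\Theta(m)=\{\theta:\|\theta\|\le m\}$, this is the Bayes estimator $\delta_{BU}$ for the uniform prior on the sphere. It is minimax on the whole ball exactly when $m$ is at most a cutoff $m_0(p)$.

Casella and Strawderman (1981) and Berry (1990) computed $m_0(p)$ for $p\le3$. Marchand and Perron (2001) proved that $m_0(p)\ge\sqrt p$ for all $p$, and that $m_0(p)/\sqrt p\to1.15096\ldots$. Larger balls have least favourable priors on finitely many concentric spheres; see Dytso, Poor, Bustin and Shamai (2018), and Barletta and Dytso (2026) for a lower bound on their number.

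On the other hand, DasGupta (1985) obtained least favourable priors on the boundary of sufficiently small convex sets, without spherical symmetry. This raises the question of whether the cutoff $\sqrt p$ reflects the size of the ball or its shape. To make the question precise, let
$$m_*(p)=\sup\{m:\ \delta_{\partial K}\text{ is minimax on }K\text{ for every convex body }K\subset\Theta(m)\}.$$
Clearly $m_*(p)\le m_0(p)$. Are the two of the same order? If not, does the result for balls at least extend to bodies that are nearly balls? To our knowledge, neither question has been considered.

In this paper, both are answered in the negative. We show in Corollary 10 that, for an absolute constant $C$ and all $p\ge1$,
$$\tfrac12\,p^{1/4}\le m_*(p)\le C\,p^{1/4}.$$
The lower bound is an explicit version of DasGupta's subharmonicity argument. The main result, Theorem 9, shows that this simple argument gives the right order. It produces counterexamples that are convex, centrally symmetric, and within a factor $1\pm3\varepsilon^2$ of $\Theta(m)$, for every small $\varepsilon$ and every radius with $\varepsilon^{-7}\sqrt p\le m^2\le\varepsilon^7p$. Thus $\delta_{BU}$ is minimax at these radii, and yet a small deformation of the ball forces the least favourable prior into the interior.

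The construction borrows two features of the random energy model of Derrida (1981): at low temperature its Gibbs measure concentrates on a few states, and its log-partition function fluctuates very little. Merhav, Guo and Shamai (2010) used this model to study Bayes estimation of random codewords in Gaussian noise. The facts that we need about it are proved below.

## 2 Preliminaries and a Lower Bound for $m_*(p)$

Throughout, $Z=X-\theta$. The Bayes estimator for a compactly supported prior $\Pi$ is
$$\delta(x)=\nabla\log\int e^{\eta\cdot x-\|\eta\|^2/2}\,\Pi(d\eta).\tag{1}$$
By uniqueness of Laplace transforms, $\delta$ determines $\Pi$. We write $V(T)$ for the minimax risk over a compact set $T$, and identify estimators that agree almost everywhere. The following is classical.

**Lemma 1.** (Wald, 1950) There is a prior $\Pi_T$ on $T$ with largest Bayes risk, and its Bayes estimator $\delta_T$ is the unique minimax estimator on $T$. A prior on $T$ equals $\Pi_T$ if and only if the risk of its Bayes estimator attains its maximum over $T$ at every point of the support of the prior.

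**Lemma 2.** For compact $K$, the estimator $\delta_{\partial K}$ is minimax on $K$ if and only if $\Pi_K$ is carried by $\partial K$.

**Proof.** If $\Pi_K$ is carried by $\partial K$, it has the largest Bayes risk among priors on $\partial K$, so $\delta_{\partial K}=\delta_K$. Conversely, $\delta_{\partial K}=\delta_K$ implies $\Pi_{\partial K}=\Pi_K$ by (1). ∎

**Theorem 3.** If $K\subset\Theta(m)$ is compact and $m^2<p/(2+2\sqrt{p/\pi})$, then $\delta_{\partial K}$ is minimax on $K$.

**Proof.** Let $\delta=\delta_K$. Differentiating under the integral sign, the Laplacian of the risk is
$$\Delta R(\theta,\delta)=2p-4E[(\delta-\theta)\cdot Z]+E[\|\delta-\theta\|^2(\|Z\|^2-p)].$$
By Stein's identity, $E[(\delta-\theta)\cdot Z]=E[\operatorname{div}\delta]$. This is at most $m^2$, since $\operatorname{div}\delta$ is the trace of the posterior covariance matrix. Also $\|\delta-\theta\|^2\le4m^2$ for $\theta\in K$, and Stirling's inequality gives
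$$E(p-\|Z\|^2)_+=\frac{2(p/2)^{p/2}e^{-p/2}}{\Gamma(p/2)}\le\sqrt{p/\pi}.$$
Hence $\Delta R\ge2p-4m^2(1+\sqrt{p/\pi})>0$ on $K$, and the risk has no maximum in the interior of $K$. Lemmas 1 and 2 give the result. ∎

For the upper bound, we need some properties of uniform priors on spheres. Let $k\ge4$, let $U$ be uniform on the unit sphere of $\mathbb R^k$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{k/2-1}$. It is known (Watson, 1944, Chapter XV) that
$$Ee^{U\cdot x}=\prod_l\Big(1+\frac{\|x\|^2}{j_l^2}\Big),\qquad\sum_l\frac1{j_l^2}=\frac1{2k},\qquad j_1>\frac k2-1\ge\frac k4.\tag{2}$$
For $s\ge0$ and $x\in\mathbb R^k$, set
$$H_s(x)=\frac{Ee^{\sqrt s\,U\cdot x}}{Ee^{\sqrt{sk}\,U_1}}=\prod_l\frac{j_l^2+s\|x\|^2}{j_l^2+sk}.$$
The dimension $k$ will always be that of the argument. Note that $H_0=1$, and that $\nabla\log H_s$ is $\delta_{BU}$ for the radius $\sqrt s$.

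**Lemma 4.**

(a) For $0\le s'\le s$,
$$\log\frac{H_s(x)}{H_{s'}(x)}=\omega\,\frac{(s-s')(\|x\|^2-k)}{2k}$$
for some $\omega\in[0,1]$, with $\omega\ge1-64s/k$ when $\|x\|^2\le2k$.

(b) The map $\nabla\log H_s$ is odd. Its first and second derivatives along a unit vector have norms at most $s/k$ and $Cs^{3/2}/k^2$ respectively, where $C$ is an absolute constant.

**Proof.** We have $\partial_s\partial_q\sum_l\log(j_l^2+sq)=\sum_lj_l^{-2}(1+sq/j_l^2)^{-2}$. By (2), this lies between $(1-32sq/k^2)/(2k)$ and $1/(2k)$. Integrating over $[s',s]$ and over $q$ between $k$ and $\|x\|^2$ gives (a). For (b), write
$$\nabla\log H_s(x)=\sum_l\frac{2\sqrt s}{j_l}\,\psi\Big(\frac{\sqrt s\,x}{j_l}\Big),\qquad\psi(x)=\frac{x}{1+\|x\|^2}.$$
The first and second directional derivatives of $\psi$ are bounded by $1$ and by an absolute constant, so (2) applies again. ∎

## 3 Nearly Spherical Bodies and Implications for the Minimax Risk

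In this section, we assume that
$$\varepsilon^{-7}\sqrt p\le m^2\le\varepsilon^7p.\tag{3}$$
All limits and order symbols refer to $\varepsilon\to0$. They are uniform in $(m,p)$ satisfying (3), and in the parameter values and indices under consideration. Inequalities are asserted for $\varepsilon$ below an absolute constant.

Let $n=\lfloor(p-1)/2\rfloor$ and $\bar n=p-1-n$, and write $\theta=(u,y,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{\bar n}$. Subscripts $u,y,w$ denote the corresponding blocks of other vectors. Put
$$\sigma=\varepsilon^2m,\qquad\lambda=\varepsilon^3m,\qquad\gamma=\frac{\sigma^2\lambda^2}{4n}.$$
Condition (3) implies $m^2\ge\varepsilon^{-21}$, as well as
$$\sqrt n=o(\lambda^2),\qquad m^2=o(n),\qquad\frac{m^4}{n}=o(\sigma^2),\qquad\frac{\sigma^2}{m}\to\infty,\qquad\varepsilon\gamma\to\infty.\tag{4}$$

The body will be roughly a ball with two blunt conical tips on the $u$-axis. The prior will consist of a main sphere and two very light components, $A$ and $B$, which control the posterior near the tips. Component $A$ is built on a finite code, and adds about $\sigma^2$ to the loss by selecting a wrong codeword. Component $B$ adds at most half as much. Moving away from the axis increases $\|X_y\|^2+\|X_w\|^2$, which favours $B$. In this way $A$ can prevail at a point just inside a tip, while $B$ prevails on the nearby boundary.

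We begin with the code. Let $\phi$ be the standard normal density and $N=\lceil\lambda/\phi(\lambda)\rceil$, so that $\log N=O(\lambda^2)=o(\sigma^2)$.

**Lemma 5.** There are unit vectors $e_1,\dots,e_N\in\mathbb R^n$ for which $G_A(x)=e^{-\sigma\lambda}\sum_i\cosh(\sigma e_i\cdot x)$ satisfies

(a) $\displaystyle\sup_{\|y\|\le\lambda/4}P\{\log G_A(y+Z_y)>4\varepsilon\gamma\}\to0$;

(b) $P\{\log G_A(Z_y)<-4\varepsilon\gamma\}\to0$.

**Proof.** Note that $4\varepsilon\gamma=\sigma\lambda^3/n$. Take $e_i=g_i/\|g_i\|$, with independent $g_i\sim N_n(0,I_n)$. It suffices to show that each property holds with probability tending to one.

(a) Expanding the exponential in tensor powers, with Euclidean norms on tensors, gives
$$\sup_{\|y\|\le\lambda/4}\Big|\frac1N\sum_ie^{\lambda e_i\cdot y}-Ee^{\lambda U\cdot y}\Big|\le\sum_{l\ge0}\frac{(\lambda^2/4)^l}{l!}\Big\|\frac1N\sum_ie_i^{\otimes l}-EU^{\otimes l}\Big\|.$$
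The right side has expectation at most $e^{\lambda^2/4}N^{-1/2}\le\lambda^{-1/2}$. By (2), $Ee^{\lambda U\cdot y}\le e^{\lambda^2\|y\|^2/(2n)}$. So, with probability tending to one,
$$\sum_ie^{\lambda e_i\cdot y}\le2Ne^{\lambda^4/(32n)}\quad\text{for all }\|y\|\le\lambda/4.$$
Fix such vectors and such a $y$, and consider the $2N$ variables $T_{i,\pm}=\pm e_i\cdot(y+Z_y)$. Since $\phi(x)\le\phi(\lambda)e^{-\lambda(x-\lambda)}$ for all $x$, the sum of their densities at $\tau$ is at most $8\lambda e^{\lambda^4/(32n)}e^{-\lambda(\tau-\lambda)}$.

Let $a=\lambda+\lambda^3/n$. The event in (a) implies $\sum_{i,\pm}\min\{1,e^{\sigma(T_{i,\pm}-a)}\}\ge1$. By Markov's inequality and $\sigma\ge2\lambda$, its probability is at most
$$8e^{\lambda^4/(32n)}\int_{\mathbb R}\lambda e^{-\lambda(\tau-\lambda)}\min\{1,e^{\sigma(\tau-a)}\}\,d\tau\le16\,e^{-31\lambda^4/(32n)}\to0.$$

(b) Given $Z_y$, the variables $\xi_i=g_i\cdot Z_y/\|Z_y\|$ are independent standard normals. The variables $\|g_i\|^2-\xi_i^2$ are $\chi^2_{n-1}$ and independent of all the $\xi_i$. Since $N\,P(\xi_1>\lambda+x/\lambda)\to e^{-x}$, we have $\max_i\xi_i=\lambda+O_P(1/\lambda)$. For the maximizing index, (4) gives
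$$e_i\cdot Z_y=\frac{\xi_i\|Z_y\|}{\sqrt{\xi_i^2+\chi^2_{n-1}}}=\lambda-\Big(\frac12+o_P(1)\Big)\frac{\lambda^3}{n}.$$
Therefore $\log G_A(Z_y)\ge-(2+o_P(1))\varepsilon\gamma-\log2$. The event in (b) thus has vanishing probability under the joint law of the code and $Z_y$. Markov's inequality transfers this to the conditional law given the code. ∎

We now define the prior. Let $A=\{1,\dots,N\}$, and put $y_i=\sigma e_i$ and $c_i=e^{-\sigma\lambda}$ for $i\in A$. Take a finite set $B$ disjoint from $A$, with vectors $y_i\in\mathbb R^n$ of squared norm $\sigma^2/2$ and weights $c_i>0$, such that
$$\tfrac12H_{\sigma^2/2}(x)\le G_B(x):=\sum_{i\in B}c_i\cosh(y_i\cdot x)\le2H_{\sigma^2/2}(x)\quad\text{for }\|x\|^2\le2n.\tag{5}$$
A fine enough Riemann sum on the sphere provides these. Set
$$b=\sqrt{m^2+\tfrac{53}4\sigma^2},\qquad t=\frac{\sigma^2}{32m},\qquad d=\frac{2^{-11}\gamma}{t},\qquad\mu_A=\frac{7\sigma^2}{m},\qquad\mu_B=\mu_A+d.$$
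By (4), $d=o(\gamma)$, $d=o(\mu_A)$ and $\mu_B=o(\sigma)$.

For a vector $s=(s_i)_{i\in A\cup B}$ in the box
$$|s_i+\|y_i\|^2-m^2|\le\sigma^2\quad\text{for all }i,\tag{6}$$
let $f=f_0+f_A+f_B$, where
$$\begin{aligned}
f_0(x)&=H_{m^2}(x_w),\\
f_A(x)&=e^{-6\sigma^2}\cosh(\mu_Ax_u)\sum_{i\in A}c_i\cosh(y_i\cdot x_y)H_{s_i}(x_w),\\
f_B(x)&=e^{-6\sigma^2-d(b-t)}\cosh(\mu_Bx_u)\sum_{i\in B}c_i\cosh(y_i\cdot x_y)H_{s_i}(x_w).
\end{aligned}$$
Then $f$ is the Laplace transform of a finite positive measure $\nu$. Its support $S$ is the union of
$$S_0=\{(0,0,w):\|w\|=m\}\quad\text{and}\quad S_i=\{(\pm\mu_i,\pm y_i,w):\|w\|^2=s_i\},\ i\in A\cup B.$$
Here the signs vary independently, and $\mu_i$ is $\mu_A$ or $\mu_B$ according as $i\in A$ or $i\in B$.

By (1), $\delta=\nabla\log f$ is Bayes for the prior $\Pi$ proportional to $e^{\|\eta\|^2/2}\nu(d\eta)$. The ratios $f_0/f$, $f_A/f$, $f_B/f$ are the posterior probabilities of the three components. Write $R(\theta)=R(\theta,\delta)$. This function is unchanged by a change of sign of $u$ or of $y$, and by rotations of $w$. In particular, it is constant on $S_0$ and on each $S_i$.

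Let $\mathcal E$ be the event
$$|Z_u|\le\sigma,\qquad\max_{i\in A}|e_i\cdot Z_y|\le\sigma,\qquad\big|\|X_y\|^2-n\big|\le\frac n2,\qquad\big|\|X_w\|^2-\bar n\big|\le\frac{\bar n}2.$$
For $\|\theta\|\le2m$, normal and chi-square tail bounds give $P_\theta(\mathcal E^c)\le e^{-\sigma^2/3}$, because $\log N=o(\sigma^2)$ and $m^2=o(n)$. On $\mathcal E$, Lemma 4(a), (5) and (6) give
$$\Big|\log\frac{H_{s_i}(X_w)}{H_{m^2}(X_w)}\Big|\le\frac{\sigma^2}2,\qquad|\log G_B(X_y)|\le\frac{\sigma^2}8+\log2.\tag{7}$$

The next lemma makes the risk exactly constant on $S$.

**Lemma 6.** Let $W=\{\theta:\|\theta\|\le2m,\ u^2+\|y\|^2\le9\sigma^2\}$. The vector $s$ can be chosen in (6) so that

(a) $R$ is strictly convex on $W$;

(b) $R$ is equal to a constant $v=m^2+o(\sigma^2)$ on $S$, and $\|\theta\|^2=m^2+o(\sigma^2)$ on $S$.

**Proof.** For the moment, let $s$ be arbitrary in (6). Let $\delta_0=\nabla\log f_0$, with risk $R_0$. By Lemma 4(b), for $\|\theta\|\le2m$ and any unit vector $e$,
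$$R_0(\theta)=\|\theta\|^2+O(m^4/n),$$
$$\partial_e^2R_0(\theta)=2E\|\partial_e\delta_0-e\|^2+2E[(\delta_0-\theta)\cdot\partial_e^2\delta_0]=2+o(1).$$

Take $\theta\in W$. On $\mathcal E$ we have $G_A(X_y)\le Ne^{4\sigma^2}$ and $\mu_B|X_u|=o(\sigma^2)$. Together with (7), this gives $(f_A+f_B)/f_0\le e^{-\sigma^2}$ on $\mathcal E$. Since $\|\delta-\delta_0\|\le4m(f_A+f_B)/f$ everywhere, it follows that $E_\theta\|\delta-\delta_0\|^2=O(m^2e^{-\sigma^2/3})$. Now
$$R(\theta)-R_0(\theta)=E_\theta[(\delta-\delta_0)\cdot(\delta+\delta_0-2\theta)].$$
Differentiating the normal density once or twice along $e$ introduces the factor $e\cdot Z$ or $(e\cdot Z)^2-1$. By the Cauchy–Schwarz inequality, $R-R_0$ and its first two directional derivatives are therefore $O(m^2e^{-\sigma^2/6})$ on $W$. This is $o(1)$, since $\sigma^2\ge\sqrt p$ and $m^2\le p$. We obtain (a), and also
$$R(\theta)=\|\theta\|^2+o(\sigma^2)\quad\text{on }W.\tag{8}$$

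Let $\Psi_i(s)$ be the value of $R$ on $S_i$ minus its value on $S_0$. It is continuous in $s$. As $S\subset W$, (8) shows that, uniformly in $i$ and $s$,
$$\Psi_i(s)=s_i+\|y_i\|^2-m^2+o(\sigma^2).$$
Thus $\Psi_i$ has opposite signs on the two faces of the box (6) where $s_i$ is extreme. By the Poincaré–Miranda theorem (Miranda, 1940), the $\Psi_i$ have a common zero. For this choice of $s$, (b) follows from (8). ∎

We fix this $s$ from now on. Part (b) implies
$$s_i-s_j=\frac{\sigma^2}2+o(\sigma^2)\quad\text{for }i\in B,\ j\in A.\tag{9}$$

Next we describe the tips. Put $r=b/\sqrt{1+4\varepsilon^2}$, and let $D$ be the convex hull of $\Theta(r)$ and the two points $\pm(b,0,0)$. With $z=(\|y\|^2+\|w\|^2)^{1/2}$, the boundary of $D$ is contained in $\Theta(r)\cup L\cup(-L)$, where
$$L=\Big\{\theta:\ u=b-2\varepsilon z,\quad z\le\frac{2\varepsilon b}{1+4\varepsilon^2}\Big\}.$$
Every point of $D\setminus\Theta(r)$ is within distance $2\varepsilon b$ of one of the points $\pm(b,0,0)$. Finally, let $\theta^*=(b-2t,0,0)\in D$.

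**Lemma 7.**

(a) $R(\theta)\le\|\theta\|^2+\sigma^2+o(\sigma^2)$ for $\|\theta\|\le2m$;

(b) $R(\theta)\le m^2-\sigma^2/4+o(\sigma^2)$ for $\theta\in L\cup(-L)$;

(c) $R(\theta^*)=m^2+\sigma^2/8+o(\sigma^2)$.

**Proof.** The function $\theta\mapsto E_\theta\log f(X)$ is convex, is even in each of $u$, $y$, $w$, and has gradient $E_\theta\delta$. Hence $uE_\theta\delta_u$, $y\cdot E_\theta\delta_y$ and $w\cdot E_\theta\delta_w$ are all nonnegative. Also $|\delta_u|\le\mu_B=o(\sigma)$, and Lemma 4(b) gives $\|\delta_w\|\le2m^2\|X_w\|/\bar n$, so that $E_\theta\|\delta_w\|^2=o(\sigma^2)$. Consequently, for $\|\theta\|\le2m$,
$$R(\theta)\le\|\theta\|^2-2uE_\theta\delta_u+E_\theta\|\delta_y\|^2+o(\sigma^2),\tag{10}$$
with equality when $y=0$ and $w=0$. Jensen's inequality for the posterior gives
$$\|\delta_y\|^2\le\sigma^2\,\frac{f_A+f_B/2}{f}\le\sigma^2,\tag{11}$$
and (a) follows.

By symmetry, it remains to consider $\theta\in L\cup\{\theta^*\}$. Then $u=(1+o(1))m$, and $X_u=(1+o(1))m$ on $\mathcal E$. By (7), on $\mathcal E$,
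$$\log\frac{f_B}{f_0}\ge\Big(-6+7-\frac58+o(1)\Big)\sigma^2\to\infty.\tag{12}$$
Since
$$\delta_u=\frac{f_A\,\mu_A\tanh(\mu_AX_u)+f_B\,\mu_B\tanh(\mu_BX_u)}{f},$$
we obtain
$$2uE_\theta\delta_u=14\sigma^2+o(\sigma^2).\tag{13}$$

On $L$ we have $\|\theta\|^2=b^2-4\varepsilon bz+(1+4\varepsilon^2)z^2\le b^2-2\varepsilon bz$. If $z\ge\lambda/4$, this is at most $b^2-\sigma^2/2$. In that case (10), (11) and (13) give
$$R(\theta)\le b^2-\tfrac12\sigma^2-14\sigma^2+\sigma^2+o(\sigma^2)=m^2-\tfrac14\sigma^2+o(\sigma^2).$$

Now suppose that $z\le\lambda/4$, which includes the point $\theta^*$. By (4),
$$\|X_y\|^2-n=\|y\|^2+o_P(\lambda^2),\qquad\|X_w\|^2-\bar n=\|w\|^2+o_P(\lambda^2).$$
Lemma 4(a), (5) and (9) then yield, simultaneously for all $i\in B$ and $j\in A$,
$$\log G_B(X_y)=\frac{\sigma^2\|y\|^2}{4n}+o_P(\gamma),\qquad\log\frac{H_{s_i}(X_w)}{H_{s_j}(X_w)}=\frac{\sigma^2\|w\|^2}{4n}+o_P(\gamma).$$
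As $d=o(\gamma)$, we also have $\log\{\cosh(\mu_BX_u)/\cosh(\mu_AX_u)\}=du+o_P(\gamma)$. Combining these estimates,
$$\log\frac{f_B}{f_A}=\gamma\Big\{\frac{z^2}{\lambda^2}+2^{-11}\,\frac{u-b+t}{t}\Big\}-\log G_A(X_y)+o_P(\gamma).\tag{14}$$

On $L$, the identity $t=\varepsilon\lambda/32$ shows that the expression in braces is
$$\frac{z^2}{\lambda^2}+2^{-11}\Big(1-\frac{64z}{\lambda}\Big)=\Big(\frac z\lambda-\frac1{64}\Big)^2+2^{-12}.$$
By Lemma 5(a), $f_A/f\to0$ in probability. Hence (11) gives $E_\theta\|\delta_y\|^2\le\sigma^2/2+o(\sigma^2)$. From (10) and (13),
$$R(\theta)\le b^2-14\sigma^2+\tfrac12\sigma^2+o(\sigma^2)=m^2-\tfrac14\sigma^2+o(\sigma^2),$$
which completes the proof of (b).

At $\theta^*$, the expression in braces in (14) equals $-2^{-11}$. By Lemma 5(b) and (12), $f_A/f\to1$ in probability. Let $h=\nabla_y\log f_A$, which takes values in the convex hull of the points $\pm\sigma e_i$. Then $E_{\theta^*}\|\delta_y-h\|^2=o(\sigma^2)$. Moreover, $\operatorname{div}_yh=\sigma^2-\|h\|^2$, so Stein's identity gives
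$$0\le\sigma^2-E_{\theta^*}\|h\|^2=E_{\theta^*}[Z_y\cdot h]\le\sigma E\max_i|e_i\cdot Z_y|\le\sigma\sqrt{2\log(2N)}=o(\sigma^2).$$
Thus $E_{\theta^*}\|\delta_y\|^2=\sigma^2+o(\sigma^2)$. Finally, $\|\theta^*\|^2=b^2-\sigma^2/8+o(\sigma^2)$, and the equality case of (10), together with (13), gives (c). ∎

**Lemma 8.** Let $K$ be the convex hull of $S\cup D$. Then $R\le v$ on $\partial K$, and $S\subset\partial K$.

**Proof.** Let $K_0$ be the convex hull of $S\cup\Theta(r)$. We first check that $K=K_0\cup D$. Every point of $K$ lies on a segment $[\xi,\xi']$ with $\xi\in\operatorname{conv}S$ and $\xi'\in D$. If $\xi'\in\Theta(r)$, the segment lies in $K_0$. Otherwise $\xi'=\pm(b,0,0)+o(m)$, while $\xi_u=o(m)$. The midpoint then has norm at most $(2^{-1/2}+o(1))m<r$, so one half of the segment lies in $K_0$ and the other in $D$.

It follows that $\partial K\subset K_0\cup L\cup(-L)$. On $L\cup(-L)$ we have $R<v$, by Lemmas 6(b) and 7(b).

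Next we show that $R\le v$ on $K_0$. By Lemma 6, this holds on $\operatorname{conv}S\subset W$. Let $\theta=(1-\alpha)\xi+\alpha\xi'$, with $\xi\in\operatorname{conv}S$, $\xi'\in\Theta(r)$ and $0<\alpha\le1$. We have $\|\xi\|^2\le m^2+o(\sigma^2)$, $\|\xi'\|^2\le m^2-3\sigma^2/\varepsilon^2$, and
$$\|\theta\|^2=(1-\alpha)\|\xi\|^2+\alpha\|\xi'\|^2-\frac{1-\alpha}{\alpha}\|\theta-\xi\|^2.$$
If $\alpha=1$ or $\|\theta-\xi\|\ge\sigma$, then
$$\|\theta\|^2\le m^2-\Big(\frac{3\alpha}{\varepsilon^2}+\frac1\alpha-1\Big)\sigma^2+o(\sigma^2)\le m^2-2\sigma^2,$$
and $R(\theta)<v$ by Lemma 7(a). The remaining points belong to an initial piece of $[\xi,\xi']$ of length at most $\sigma$. This piece lies in $W$, and $R\le v$ at both of its ends. By convexity, $R\le v$ along it.

Finally, each point of $S$ lies in the interior of $W$ and outside $D$. If it were interior to $K$, it would be interior to $K_0$, and so a local maximum of $R$. This contradicts Lemma 6(a). ∎

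**Theorem 9.** There is an absolute constant $\varepsilon_0\in(0,1/2)$ with the following property. Whenever $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-7}\sqrt p\le m^2\le\varepsilon^7p$, there is a centrally symmetric convex body $K\subset\mathbb R^p$ such that
$$\Theta\big((1-3\varepsilon^2)m\big)\subset K\subset\Theta\big((1+3\varepsilon^2)m\big)$$
and
$$\sup_{\theta\in K}R(\theta,\delta_{\partial K})\ge\Big(1+\frac{\varepsilon^4}{10}\Big)V(K).$$
In particular, $\delta_{\partial K}$ is not minimax on $K$, and the least favourable prior for $K$ gives positive mass to the interior of $K$.

**Proof.** Take the body $K$ of Lemma 8. It is centrally symmetric, and $\Theta(r)\subset K\subset\Theta(b)$. Since $r/m=1-2\varepsilon^2+O(\varepsilon^4)$ and $b/m=1+O(\varepsilon^4)$, the stated inclusions hold. By Lemmas 1, 6 and 8, we have $\Pi=\Pi_{\partial K}$, $\delta=\delta_{\partial K}$ and $V(\partial K)=v$.

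The estimator $(X_u,0,0)$ has risk $1+\|y\|^2+\|w\|^2$. This convex function attains its maximum over $K$ on $S\cup\Theta(r)\cup\{\pm(b,0,0)\}$. Therefore
$$V(K)\le m^2+o(\sigma^2).\tag{15}$$
On the other hand, $R(\theta^*,\delta_{\partial K})=m^2+\sigma^2/8+o(\sigma^2)$ by Lemma 7(c). As $\sigma^2=\varepsilon^4m^2$, the risk inequality follows. The last assertion comes from Lemma 2. ∎

**Corollary 10.** There is an absolute constant $C$ such that $\frac12p^{1/4}\le m_*(p)\le Cp^{1/4}$ for all $p\ge1$. The same bounds hold if, in the definition of $m_*(p)$, convex bodies are replaced by centrally symmetric convex bodies, or by arbitrary nonempty compact sets.

**Proof.** The lower bound follows from Theorem 3, since $p/(2+2\sqrt{p/\pi})>\sqrt p/4$. For $p\ge\varepsilon_0^{-28}$, apply Theorem 9 with $\varepsilon=\varepsilon_0$ and $m^2=\varepsilon_0^{-7}\sqrt p$. The resulting body lies in $\Theta(2m)$, so $m_*(p)\le2\varepsilon_0^{-7/2}p^{1/4}$. For the finitely many smaller $p$, use $m_*(p)\le m_0(p)<\infty$. ∎

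**Remark 11 (The minimax risk and the range of the result).** For the body of Theorem 9, Lemma 6 and (15) show that both $V(\partial K)$ and $V(K)$ equal $m^2(1+o(\varepsilon^4))$. The boundary therefore gives the minimax *risk* accurately, and it is the boundary *estimator* that fails. For fixed $\varepsilon$, its relative excess risk stays bounded away from zero as $p\to\infty$.

The constants have not been optimized. Theorem 3 gives $\liminf m_*(p)/p^{1/4}\ge(\pi/4)^{1/4}$, but we do not know whether the ratio converges. Also, the nearly spherical examples require $m$ to be at most a small multiple of $\sqrt p$, and Theorem 9 makes no claim about perturbations of the ball of radius exactly $\sqrt p$.
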